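# To Approximate or To Decide? A Transfer Theorem for the Length of Chain-of-Thought

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Sato locate the advantage of stochastic Chain-of-Thought (CoT) in approximate tasks. For ordinary query algorithms, a large advantage does require such slack: on total functions, randomized and deterministic costs are polynomially related. We show that CoT behaves differently. For constant-precision Transformers of any polynomial width, every promise problem with domain in $\mathsf{NP/poly}$ has a total counterpart with the same query complexity, up to a barely superlogarithmic factor, even when each query is a whole forward pass. This holds simultaneously for deterministic, one-sided and two-sided error.

We then determine the largest possible saving. For every $T=\omega(\log n)$, some language has a zero-error CoT of length $O(T)$, while every deterministic procedure needs $n^{1-o(1)}$ forward passes. With $r\le\log n$ coins, its optimal length is $n^{1\pm o(1)}/2^r$. The threshold $\log n$ and the exponent $1$ are both optimal. The results are unconditional.

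## 1 Introduction

CoT and looped Transformers both extend the computation of a fixed network. Xu and Sato (2025) compare them in two settings. On *deterministic problems*, where every input has one correct answer, loops benefit from parallelism. On *probabilistic problems*, such as approximate counting, CoT benefits from sampling.

Two things change between these settings: the decoder gains randomness, and the task gains slack. Estimating whether the density of ones in a string is below $1/3$ or above $2/3$ is easy by sampling because intermediate densities need no answer. In query complexity, such a promise is indispensable for an exponential saving (Nisan, 1991). This remains true when one query can evaluate an AND or an OR of many bits (Chattopadhyay et al., 2023). We therefore ask:

> *Which advantages of sampling survive when a CoT must decide an exact problem on every input?*

The question has two parts.

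- *Can a saving on a promise problem be carried over to a language?* → Yes, for every promise in $\mathsf{NP/poly}$; see Section 4.
- *How large can the saving be?* → There is none up to $O(\log n)$ steps, and a factor $n^{1-o(1)}$ immediately beyond; see Section 5.

Our contributions are as follows.

- **A transfer theorem.** We encode a promise problem so that one forward pass can check the promise, while $Q$ forward passes reveal essentially no more than $Q$ queries to the original input.
- **The price of derandomization.** We give matching bounds, up to $n^{o(1)}$ factors, for every number of coins up to $\log n$. The lower bound covers beam search and any other controller that sees the input only through the model.

## 2 Preliminaries and Notation

We use the nonuniform, constant-depth, finite-precision Transformers of Li et al. (2024). The embedding size is polynomial, and the vocabulary is fixed and contains $0$ and $1$. Precision is constant unless stated otherwise.

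### 2.1 Chain-of-Thought

An $\mathsf{AC}^0$ circuit has constant depth, polynomial size, and unbounded AND and OR gates over input literals.

**Theorem 2.1 (Li et al., 2024).**

1. A forward pass on polynomially many tokens is computed by an $\mathsf{AC}^0$ circuit. At logarithmic fixed-point precision, it is computed by a $\mathsf{TC}^0$ circuit.
2. Consider a straight-line program with $1\le T\le\mathrm{poly}(n)$ one-bit instructions, each applying an $\mathsf{AC}^0$ circuit to the input and the earlier results. A greedy CoT computes its output in $O(T)$ steps.

A *decoding rule* chooses the next token from the step number, the model's output vector, and $O(1)$ fair coins. Our constructions use only the rule that emits $r$ fair bits and then decodes greedily.

**Definition 2.2 (CoT classes).** The following classes contain the languages decided by the last token after $O(T(n))$ steps.

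- $\mathsf{CoT}[T]$ uses greedy decoding.
- $\mathsf{BPCoT}[T]$ allows error probability at most $1/3$.
- $\mathsf{RCoT}[T]$ allows error probability at most $1/3$ on yes-inputs and no error on no-inputs.
- $\mathsf{ZCoT}[T]$ requires both the language and its complement to be in $\mathsf{RCoT}[T]$.

Running the two chains for a language in $\mathsf{ZCoT}[T]$ gives a procedure that is never wrong and abstains with probability at most $1/3$.

### 2.2 Inference Procedures

Our lower bounds hold in a stronger model.

**Definition 2.3 (Inference procedure).** A *$(d,S)$-circuit tree* is a binary decision tree whose internal nodes evaluate circuits of depth at most $d$ and size at most $S$ on the input. Size includes the literals used. The *cost* is the depth of the tree.

An *inference procedure* gives, for each input length $n$, a distribution over $(d,n^c)$-circuit trees, where $c$ and $d$ are constants. Its cost is the largest cost in the support.

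Suppose a controller accesses the input only through $Q$ forward passes, each on the input followed by polynomially many tokens of its choice. By Theorem 2.1, it is an inference procedure of cost $O(Q)$. Its own computation is unrestricted.

### 2.3 Notation

We write $[M]=\{1,\dots,M\}$ and take logarithms in base two. An *ordinary* decision tree queries single bits. All circuit classes are nonuniform.

## 3 General Problem Setting

### 3.1 Related Work

**Table 1.** Comparisons of randomized and deterministic computation.

| Paper | Model | Task | Result |
|---|---|---|---|
| Xu and Sato (2025, 2026) | CoT and loops | Approximate counting | Separation if $\mathsf{FPTAS}\ne\mathsf{FPRAS}$ |
| Nisan (1991) | Bit queries | Total functions | At most a cubic gap |
| Chattopadhyay et al. (2023) | AND/OR queries | Total functions | At most a quartic gap, up to polylogarithms |
| **This paper** | CoT and $\mathsf{AC}^0$ queries | Total functions | Promise gaps transfer; $\omega(\log n)$ versus $n^{1-o(1)}$ |

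**Length of CoT.** Li et al. (2024) characterize greedy CoT by circuits, and Nowak et al. (2024) relate stochastic CoT to probabilistic Turing machines. Length lower bounds are known for hard attention (Amiri et al., 2025) and for bounded bandwidth (Tomlinson et al., 2026). Le et al. (2026) prove a hierarchy in the number of steps.

**Removing promises.** The cheat sheets of Aaronson et al. (2016) turn partial functions into total ones while retaining polynomial query gaps. Our construction retains exponential gaps, since the promise is checked with a single CNF query.

**Sources of the techniques.** Hiding a witness by secret sharing follows the private circuits of Ishai et al. (2003). Ishai et al. (2016) obtain zero-knowledge proofs from leakage-resilient circuits. Parity constraints on expanders come from proof complexity (Urquhart, 1987). Restrictions of layered permutations were used by Beame et al. (1998). Our switching lemma adapts the common decision tree of Håstad (2014), the encoding argument of Razborov (1995), and the random completion used by Kelley (2021).

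### 3.2 Open Questions and Motivations

- **Totality.** Polynomial width allows one position to hold the whole input, so there is no communication bottleneck to exploit. The derandomization theorems in Table 1 do not cover such a model.
- **Length.** Nonuniform models can hardwire coins at the price of repetition (Adleman, 1978). Loops can run the repetitions in parallel. The issue is whether CoT must pay for them in tokens.

### 3.3 Our Problem Settings

**Definition 3.1 (Exact problem).** An exact problem is a language $L:\{0,1\}^*\to\{0,1\}$. Error bounds must hold on every input.

**Definition 3.2 (Promise problem).** A promise problem is a family $f_m:D_m\to\{0,1\}$ with $\emptyset\ne D_m\subseteq\{0,1\}^m$ and $\bigcup_m D_m\in\mathsf{NP/poly}$.

## 4 Promise Problems Transfer to Exact Problems

Section 4.1 defines the encoding. Section 4.2 bounds what forward passes can learn from it, and Section 4.3 derives the transfer theorem.

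### 4.1 Problem Setting

A *constraint system* consists of Boolean variables and constraints on them. Let $G$ be its bipartite incidence graph. The *degree* of the system is the maximum degree of $G$.

A *site* is a pair $(g,\tau)$, where $g$ is a vertex of $G$ and $\tau\in\{0,\dots,k\}$ is its *layer*. Each layer carries a copy of $G$, and $(g,\tau)$ is also adjacent to $(g,\tau+1)$.

**Definition 4.1 (Lift).** A $(k,M)$-*instance* lists a map $\pi_{vv'}:[M]\to[M]$ for each ordered pair of adjacent sites. For each variable $i$, it also lists a map $b_i:[M]\to\{0,1\}$, stored at $(i,k)$. Elements of $[M]$ are *labels*, and a *lookup* reads one value of one map. The instance is *valid* if:

1. $\pi_{v'v}$ is inverse to $\pi_{vv'}$, and the maps within layer $0$ are identities;
2. for each edge $gg'$ of $G$ and each $\tau<k$, the two two-step routes from $(g,\tau)$ to $(g',\tau+1)$ give the same map;
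3. for each constraint $g$ and label $a$, the bits $b_i(\pi_{(g,k),(i,k)}(a))$, over the variables $i$ of $g$, satisfy $g$.

In a valid instance, let $\xi_v$ be the composition of the maps leading straight from layer $0$ to $v$. Induction on the layer gives the first identity below, and the second defines assignments $\alpha^1,\dots,\alpha^M$:

$$
\pi_{vv'}=\xi_{v'}\xi_v^{-1},\qquad b_i(\xi_{(i,k)}(h))=\alpha^h_i. \tag{1}
$$

Condition 3 says that every $\alpha^h$ is a solution of the system. Conversely, any solutions $\alpha^h$ and permutations $\xi_v$, with identities in layer $0$, define a valid instance through (1). We call $\alpha^1$ the *first solution*.

**Remark.** Write the tables in binary. For bounded degree, each validity condition, including that entries are in range, reads $O(\log M)$ bits adaptively. Validity is therefore a polynomial-size CNF. The bit $\alpha^1_i$ is found by following label $1$ from $(i,0)$ to $(i,k)$, which reads $O(k\log M)$ bits. Each of these reads is one instruction in the sense of Theorem 2.1.

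### 4.2 Forward Passes Read a Lift Only a Few Bits at a Time

A *pattern* is an assignment to a set of variables. A set $U$ of solutions is *$(s,\theta)$-spread* if some distribution on $U$ gives probability at least $\theta$ to every pattern on at most $s$ variables that occurs in $U$.

**Theorem 4.2 (Lifting).** For all constants $\Delta,c,d,\delta>0$ there are constants $s_0,k_0,B$ such that the following holds for every $\theta\in(0,1]$ and all sufficiently large $N$.

Suppose $G$ has at most $N$ vertices and degree at most $\Delta$. Let $U$ be an $(s_0,\theta)$-spread set of solutions, let $k\ge k_0$, and let $N^\delta\le M\le N$. Then there is a random map $\Phi$ from $U$ to valid $(k,M)$-instances with these properties:

1. The first solution of $\Phi(\alpha)$ is $\alpha$.
2. For every $(d,N^c)$-circuit tree $\mathcal T$ of cost $Q\le N$, with probability at least $1-1/N$, an ordinary tree of depth at most $BQ$ computes $\mathcal T\circ\Phi$ on all of $U$.

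**Remark.** The proof is in Appendices A and B. The simulation is correct on *every* element of $U$. A simulation with a constant error probability on each input could not distinguish deterministic from randomized cost.

### 4.3 The Transfer Theorem

**Theorem 4.3 (Transfer).** For every promise problem $f$ there is an integer $c_0$ with the following property. Let $k=k(m)\le m$ tend to infinity, and put $n=m^{c_0}$. For large $m$, there are a set $V\subseteq\{0,1\}^n$ and a map $\mathrm{dec}:V\to D_m$ such that:

1. A polynomial-size CNF decides $V$. Given $X\in V$ and an index $i$, the bit $\mathrm{dec}(X)_i$ is computed with $O(k^2\log n)$ bit queries, and with $O(k^2\log n)$ instructions as in Theorem 2.1.
2. For all constants $c,d$ and all large $m$, there are distributions $\nu_x$ on $\mathrm{dec}^{-1}(x)$, for $x\in D_m$, with this property. Every distribution $\mathcal P$ over $(d,n^c)$-circuit trees of cost at most $Q$ has a randomized ordinary tree $\mathcal S$ of depth at most $Q$ satisfying

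$$
\Pr[\mathcal S(x)=o]\le\Bigl(1+\frac2m\Bigr)\Pr_{X\sim\nu_x}[\mathcal P(X)=o] \tag{2}
$$

for every $x\in D_m$ and every output $o$.

The proof is in Appendix C. Define $L_f(X)=1$ exactly when $X\in V$ and $f_m(\mathrm{dec}(X))=1$.

By part 1, a $q$-query algorithm for $f$ gives a procedure for $L_f$ of cost $1+O(qk^2\log n)$ with the same errors. A CoT implements it whenever the algorithm's next query and final answer are $\mathsf{AC}^0$-computable, at one extra step per coin.

By (2), a procedure for $L_f$ of cost $Q$ and error $\epsilon$ gives a $Q$-query algorithm for $f$ with error at most $(1+2/m)\epsilon$. One-sidedness is preserved. When $\epsilon=0$, every tree in the support of $\mathcal S$ is correct, so determinism is preserved too.

**Instance examples.** Approximate counting gives an exact problem on which majority voting is fast but no short chain can avoid two-sided errors.

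**Corollary 4.4.** For every $T=\omega(\log n)$ there are $L\in\mathsf{BPCoT}[T]$ and $a>0$ such that neither $L$ nor its complement is in $\mathsf{RCoT}[n^a]$. Moreover, for infinitely many $n$, any given inference procedure of cost $Q\le n^a$ errs on some input with probability at least $5^{-Q}/4$.

*Proof.* Let $f$ distinguish weight at most $m/3$ from weight at least $2m/3$. Choose $k\to\infty$ with $k^2\log n\le T(n)$, and set $L=L_f$. The CoT checks $V$ and takes the majority of constantly many decoded bits. Their indices are sampled almost uniformly with $O(\log n)$ coins.

Take $a=1/(2c_0)$, so that the simulating tree has depth $Q\le m/8$ for large $m$. Consider the uniform distributions on the weights $\lfloor m/3\rfloor$ and $m-\lfloor m/3\rfloor$. Under either one, each answer to a new query has conditional probability at least $1/5$. Every reachable leaf thus has probability at least $5^{-Q}$ under both.

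Consequently, a tree that never gives one of the two answers wrongly never gives that answer at all. Also, every tree has average error at least $5^{-Q}/2$. Both claims now follow from (2). ∎

Thus error $\epsilon\ge 2^{-n^a}$ requires $\Omega(\log(1/\epsilon))$ passes on this language, and self-consistency attains it with $O(T\log(1/\epsilon))$.

The theorem also applies to the decision version of Simon's problem (Simon, 1997). It gives a total function computed with one CNF query and polylogarithmically many quantum bit queries, for which randomized algorithms need $n^{\Omega(1)}$ $\mathsf{AC}^0$ queries.

## 5 Sampling Saves a Nearly Linear Factor, and No More

Theorem 4.3 lengthens the input polynomially. To find the largest saving, we apply Theorem 4.2 directly to a system of linear size.

### 5.1 Problem Setting

For suitable constants $\beta,\gamma>0$ and all large $m$, fix three objects.

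- A linear code $\mathcal C\subseteq\mathbb F_2^m$ with dimension and distance at least $\beta m$, defined by a bounded-degree system of parity checks (Sipser and Spielman, 1996). Padding with zero coordinates gives every large length.
- A bounded-degree graph $H$ on $[m]$ in which any two sets of size at least $\beta m$ are joined by an edge, and every set $W$ with $|W|\le m/2$ has at least $|W|$ outgoing edges. Random regular graphs of large even degree have both properties (Hoory et al., 2006).
- A vector $\varphi$ at Hamming distance more than $\gamma m$ from $\mathcal C^\perp$. It exists for small $\gamma$ by counting, since $|\mathcal C^\perp|\le2^{(1-\beta)m}$.

The system has variables $u,u'\in\mathbb F_2^m$ and one variable $y_e$ per edge of $H$. Its constraints are

$$
u,u'\in\mathcal C,\qquad u_iu'_{i'}=0\ \text{ for all adjacent }i,i',\qquad
\sum_{e\ni i}y_e=\varphi_i(u_i+u'_i)+\mathbf 1[i=1]. \tag{3}
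$$

Summing the last equations gives $\varphi\cdot(u+u')=1$, so $u$ or $u'$ is nonzero. The distance of $\mathcal C$ and the middle constraints prevent both from being nonzero. The task is to decide which one is.

**Lemma 5.1.** The solutions of (3) are $(s,2^{-s-1})$-spread for every $s$. Any ordinary tree that decides on all solutions whether $u\ne0$ has depth more than $\gamma m/4$.

The proof is in Appendix D.

### 5.2 The Trade-off between Coins and Steps

**Theorem 5.2.** Let $T=\omega(\log n)$ and $T\le\log^2n$. There is a language $L$ such that, for every integer $0\le r=r(n)\le\lceil\log n\rceil$:

1. Both $L$ and its complement have one-sided-error CoTs with $r$ coins and $O(T+n/2^r)$ steps.
2. For every $\varepsilon>0$, any inference procedure for $L$ with $r$ coins and error below $1/2$ has cost at least $n^{1-\varepsilon}/2^r$ for all large $n$.

In particular, $L\in\mathsf{ZCoT}[T]\setminus\bigcup_{\varepsilon>0}\mathsf{CoT}[n^{1-\varepsilon}]$.

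*Proof.* Put $k=\lfloor T/\log n\rfloor$. An input starts with an $O(\log n)$-bit header specifying a sufficiently large $m$ and an $M\ge2$. A $(k,M)$-instance of (3) follows, and any remaining bits are ignored. The input is in $L$ if the instance fits, is valid, and has $u\ne0$ in its first solution.

*Upper bound.* We reduce the number of coins as in Newman (1991). Choose $2^r$ lists, each containing $\lceil(3/\beta)(1+m/2^r)\rceil$ independent random coordinates. A fixed nonzero codeword vanishes on at least a third of the lists with probability at most

$$
2^{2^r}e^{-(2^r+m)}<2^{-m}.
$$

So we can fix lists for which this happens to no nonzero codeword.

The CoT uses its coins to select a list and decodes $u_i$ and $u'_i$ for the listed coordinates. The chain for $L$ accepts if the input is valid and some decoded $u_i$ is $1$. The chain for the complement accepts if the input is invalid or some decoded $u'_i$ is $1$.

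Each instruction can branch over the polynomially many headers and coin strings. Since $mk\log M=O(n)$ whenever the instance fits, Theorem 2.1 gives length

$$
r+O\bigl((1+m/2^r)k\log M\bigr)=O(T+n/2^r).
$$

*Lower bound.* Running all $2^r$ coin strings and taking the majority reduces the claim to $r=0$. Assume $\varepsilon\le1/2$, and fix the header to

$$
m=\lceil n^{1-\varepsilon/2}\rceil,\qquad M=\lceil n^{\varepsilon/4}\rceil.
$$

The instance fits for large $n$. Its incidence graph has $N=\Theta(m)$ vertices, with $N^{\varepsilon/4}\le M\le N$ and $n\le N^2$. By Theorem 4.2 and Lemma 5.1, the cost $Q$ satisfies $Q>N$ or $BQ>\gamma m/4$. In either case $Q\ge n^{1-\varepsilon}$ for large $n$. ∎

### 5.3 Optimality and the Contrast with Loops

**Proposition 5.3.** For every $T\in\mathrm{poly}(n)$ and every integer $h\ge1$,

$$
\mathsf{BPCoT}[T]\subseteq\mathsf{CoT}[nT],\qquad
\mathsf{BPCoT}[\log^hn]\subseteq\mathsf{AC}^{h-1}.
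$$

In particular, $\mathsf{BPCoT}[\log n]=\mathsf{CoT}[1]$.

*Proof.* By a Chernoff bound and a union bound, some $O(n)$ coin strings give the correct majority on all inputs (Adleman, 1978). Run them in sequence and compute the majority with $O(n)$ further instructions.

For the second inclusion, treat the coins as inputs and use the block simulation of Xu and Sato (2025). A block of $\log n$ tokens has polynomially many possible values, and all can be checked in parallel in constant depth. This gives a randomized polynomial-size circuit of depth $O(\log^{h-1}n)$. Ajtai and Ben-Or (1984) remove bounded-error randomness at the price of a polynomial increase in size and an additive constant in depth. ∎

**Remark.** Constant-precision looped Transformers of polynomial width with $O(\log^hn)$ loops decide exactly $\mathsf{AC}^h$ (Xu and Sato, 2026, Theorem 3.12). The theorem of Ajtai and Ben-Or therefore shows that giving them coins does not enlarge this class. Removing coins costs loops only width and a constant factor in iterations, while it can cost CoT a nearly linear factor in length.

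## 6 Conclusion

For constant-precision CoT, exact problems exhibit the same gaps between deterministic and randomized inference as promise problems do. The largest gap appears as soon as the chain is longer than $O(\log n)$.

Our languages are constructed for this purpose, and our lower bounds do not cover logarithmic precision. At that precision, Proposition 5.3 holds with $\mathsf{TC}$ in place of $\mathsf{AC}$. An analogue of Theorem 5.2 would then imply $\mathsf{TC}^0\ne\mathsf{TC}^1$. Whether such an analogue follows from a standard assumption remains open.

## Appendix A. A Switching Lemma for Tilings

### A.1 Definitions

Fix constants $s,w\ge1$ and $\theta>0$. A finite set of sites is partitioned into *clusters* of at most $s$ sites. Each cluster has between $1$ and $2^s$ allowed patterns.

A *point* is a site together with a label in $[M]$. A *tile* consists of one point at each site of a cluster, together with an allowed pattern. A *partial tiling* is a set of tiles with no common points, and a *tiling* covers all points. A *tile query* names a point and returns the tile covering it.

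A *term* is a partial tiling with at most $w$ tiles. A *formula* is an ordered list of terms. It is true on the tilings that contain one of its terms.

Choose a partial tiling $\rho$ independently in each cluster, uniformly subject to a prescribed number of tiles of each allowed pattern. These numbers are each at least $\theta M/4$ and sum to $M-M'$, where

$$
M'=\lfloor M^{1/(10s^3w)}\rfloor.
$$

Points not covered by $\rho$ are *free*. Each site has $M'$ free points.

**Stages.** Let $A$ be a partial tiling on free points, representing the answers so far. A *stage* of a formula finds its first term $C$ for which $C\cup\rho\cup A$ is a partial tiling.

- If there is none, the formula is false.
- If $\sigma=C\setminus(\rho\cup A)$ is empty, the formula is true.
- Otherwise the stage is *unfinished*. It queries the points of $\sigma$ in a fixed order, skipping those already covered, and adds the answers to $A$.

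A *possible answer* is any tile through the queried point that is disjoint from $\rho\cup A$. A stage makes at most $sw$ queries.

**Rounds.** Fix an integer $j$. To *simplify* a family of formulas, repeat the following *round* as long as possible.

1. Choose a formula in the family and possible answers that lead it through $j$ unfinished stages from $A$. These are the *trial answers*.
2. Return to the original $A$. Query the actual tiling at all points covered by the trial answers, again in a fixed order and skipping covered points. Add these *real answers* to $A$.

A round makes at most $js^2w$ real queries. After simplification, each formula in the family can be evaluated with at most $jsw$ further queries. The set $A$ starts empty and is retained between successive simplifications.

### A.2 The Lemma

**Lemma A.1.** Let $M$ be sufficiently large in terms of $s,w,\theta$. Fix $S$ formulas, and let $j\ge2+2\log_MS$. For every $t\ge1$, with probability at least $1-M^{-t}$ over $\rho$, every sequence of simplifications of subfamilies performs fewer than $t$ rounds in total, on every tiling extending $\rho$.

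*Proof.* A *run* is a sequence of $t$ rounds from $A=\emptyset$, with any of the formulas and any possible answers. Call $\rho$ *bad* if it has a run.

**Disjointness.** In a run, each set $\sigma$ is disjoint from all earlier answers and all earlier sets $\sigma$. Indeed, it is disjoint from the current $A$, including the trial answers of the current round. The points of each earlier $\sigma$ were covered by trial answers, and the trial answers of earlier rounds were covered by real answers.

Let $z$ be a uniformly random tiling extending $\rho$. Call a run *aligned* if all its sets $\sigma$ are contained in $z$. For a fixed run, these sets comprise at most $wjt$ disjoint tiles on free points. Each lies in $z$ with probability at least $(2M')^{-s}$, given that the earlier ones do. Hence

$$
\Pr[\text{an aligned run exists}]\ge(2M')^{-swjt}\Pr[\rho\text{ is bad}]. \tag{4}
$$

**Conditioning on $z$.** Every $\rho$ has the same number of completions. Given $z$, the tiles outside $\rho$ therefore form a uniform subset of known size within each cluster and pattern, independently across these groups. That size is at most $M'$, and the group has at least $\theta M/4$ tiles in $\rho$.

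Consequently, even given that any specified other tiles of $z$ are free, a tile of $z$ is free with probability at most

$$
p=\frac{4M'}{\theta M}. \tag{5}
$$

A point is free exactly when its tile in $z$ is.

**Records.** The *record* of a run lists, in order of occurrence, the formula of each round, the positions of $\sigma$ within the term of each stage, and all trial and real answers.

For an aligned run, $z$ and the preceding entries determine the term of each stage without knowledge of $\rho$. It is the first term each of whose tiles either lies in $A$, or lies in $z$ and is disjoint from $A$. To see this, note that the true term has this property, and that any term with this property forms a partial tiling with $\rho\cup A$. The next queried point is determined as well.

Fix $z$, and form the tree of prefixes of records of aligned runs, over all possible $\rho\subseteq z$. Give a prefix the weight

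$$
\Pr[\text{all points in its sets }\sigma\text{ and its answers are free}\mid z].
$$

The total weight of complete records bounds the conditional probability that an aligned run exists. The children of a prefix have total weight at most its own weight times the following factor.

- For a choice of formula, the factor is $S$.
- For a choice of $\sigma$, it is $2^wp$. There are at most $2^w$ choices. By disjointness, each contains a tile of $z$ with no previously listed point, so (5) applies.
- For an answer, it is $(2M')^s$. For every $\rho$, at most this many tiles of the relevant cluster consist of free points.

A complete record has $t$ formulas, $jt$ choices of $\sigma$, and at most $2s^2wjt$ answers. The answer factor is at least one. Combining these bounds with (4) gives

$$
\Pr[\rho\text{ is bad}]\le\Bigl[S\bigl(2^wp\,(2M')^{2s^3w+sw}\bigr)^j\Bigr]^t.
$$

The expression raised to the power $j$ is $O((M')^{4s^3w}/M)=O(M^{-3/5})$. It is thus at most $M^{-1/2}$ for large $M$. Finally, $SM^{-j/2}\le M^{-1}$. ∎

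## Appendix B. Proof of Theorem 4.2

Write $\mathcal V(k,M)$ for the valid instances whose solutions all lie in $U$. Sections B.1 and B.2 fix constants $w$ and $s=w+1\le s_0$, and assume $k>w$ and $N^{\Omega(1)}\le M\le N$. Let $M'$ be as in Appendix A.

### B.1 The Restriction

Choose $\alpha^{M'+1},\dots,\alpha^M\in U$ so that every pattern on at most $s$ variables that occurs in $U$ occurs in at least $\theta M/4$ of them. Independent samples from the spread distribution achieve this with positive probability. There are at most $(2N+1)^s$ patterns, and each fails with probability at most $e^{-\theta M/16}$.

Draw independent uniform permutations $\eta_v$ of $[M]$ at all sites outside layer $0$, and use identities in layer $0$. We define

$$
\Psi:\mathcal V(k-w,M')\to\mathcal V(k,M).
$$

Suppose $Y$ has solutions $\alpha^1,\dots,\alpha^{M'}$ and permutations $\xi'_v$, extended by the identity to $[M]$. Then $\Psi(Y)$ has solutions $\alpha^1,\dots,\alpha^M$ and permutations

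$$
\xi_{(g,\tau)}=
\begin{cases}
\eta_{(g,\tau)},&\tau\le w,\\
\eta_{(g,\tau)}\,\xi'_{(g,\tau-w)},&\tau\ge w.
\end{cases}
$$

This map preserves the first solution. By (1), each lookup in $\Psi(Y)$ is constant or is determined by one lookup in $Y$.

### B.2 From Lookups to Tilings

Color the edges of the site graph so that every connected subgraph with $w+1$ edges has distinct colors. The degree is at most $\Delta+2$, so greedy coloring uses a number of colors depending only on $\Delta$ and $w$.

A *type* is a set of at most $w$ colors. Let $R=R(\Delta,w)$ be the number of types. The edges with colors in a given type divide the sites into connected components with at most $w$ edges each, and hence at most $s$ sites. These components are the clusters of that type. The allowed patterns of a cluster are the restrictions of $U$ to the variables $i$ with $(i,k)$ in the cluster.

An instance in $\mathcal V(k,M)$ defines a tiling. In each cluster, the index $h\in[M]$ contributes the points $(v,\xi_v(h))$ and the pattern of $\alpha^h$. A tile query takes at most $2s$ lookups: follow a spanning tree of the cluster and read its bits.

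Now consider a DNF whose terms each specify the answers to at most $w$ lookups. Group its terms by the set of edge colors they use. A term of a given type is determined by the tiles through at most $w$ points. The DNF is therefore an OR of $R$ formulas in the sense of Appendix A, one for each type.

Fix a type. A cluster that meets layer $0$ lies within layers $0,\dots,w$ and contains no bits. Its tiling in $\Psi(Y)$ is thus independent of $Y$. Condition on $\eta$ at the sites of these clusters, and substitute their tilings into the formulas.

In all other clusters, the permutations $\eta_v$ remain independent and uniform. The tiles with $h>M'$ are then distributed exactly as $\rho$ in Appendix A, and every $\Psi(Y)$ extends them. So Lemma A.1 applies to each type.

### B.3 Removing the Circuit Layers

Assume $Q\ge1$, since the case $Q=0$ is trivial. For $\ell=0,\dots,d$, we construct a random map

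$$
\Phi_\ell:\mathcal V(k-w_0-\dots-w_{\ell-1},\,M_\ell)\to\mathcal V(k,M),\qquad M_\ell\ge N^{\delta_\ell},
$$

that preserves the first solution. We also construct a tree $\mathcal T_\ell$ by inserting lookups into $\mathcal T$. On input $Y$, its lookups read $Y$ and its circuits read $\Phi_\ell(Y)$. We maintain two properties, with constants $B_\ell$ and $w_\ell$.

1. Each path has at most $B_\ell Q$ lookups.
2. At each circuit node, every gate of height at most $\ell$ agrees with a lookup tree of depth at most $w_\ell$ on all instances reaching that node.

Literals have height zero. So we start with the identity map, $M_0=M$, $\delta_0=\delta$, $B_0=0$ and $w_0=1$.

For the inductive step, put $w=w_\ell$ and $s=w+1$. At a circuit node, each gate of height at most $\ell+1$, or its negation, agrees with a DNF with at most $w$ lookups per term. Split these DNFs by type. Along one path, each type contributes at most $QN^c\le N^{c+1}$ formulas.

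Draw a fresh restriction $\Psi$. Apply Lemma A.1 to every path and every type, with

$$
j=\lceil2+2(c+1)/\delta_\ell\rceil,\qquad t=\lceil(B_\ell+3)/\delta_\ell\rceil\,Q.
$$

There are at most $N^{(B_\ell+1)Q}$ paths. The probability that any application fails is at most

$$
R\,N^{(B_\ell+1)Q}M_\ell^{-t}\le R/N^2.
$$

Suppose none fails, and set $\Phi_{\ell+1}=\Phi_\ell\circ\Psi$. Translate the existing lookups through $\Psi$. Before each circuit node, insert the simplification of that node's formulas, keeping a separate set $A$ for each type. These simplifications depend only on $\Psi$ and on the nodes and answers already seen. Delete branches that no instance reaches.

For any $Y$, the instance $\Psi(Y)$ follows a single path of $\mathcal T_\ell$. By the lemma for that path, each type performs fewer than $t$ rounds in total. We have therefore added at most $2Rtjs^3w=O(Q)$ lookups, which defines $B_{\ell+1}$.

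After simplification, each DNF is evaluated with at most $w_{\ell+1}=2Rjs^2w$ lookups. We may take $\delta_{\ell+1}=\delta_\ell/(20s^3w)$. This completes the induction.

None of these constants depends on $\theta$, $Q$ or $\mathcal T$. The restrictions are drawn from distributions that do not depend on $Q$ or $\mathcal T$. Set

$$
s_0=w_d+1,\qquad k_0=1+\sum_{\ell<d}w_\ell.
$$

The total failure probability is $O(N^{-2})$, which is at most $1/N$ for large $N$.

Finally, replace each circuit in $\mathcal T_d$ by its lookup tree. For $\alpha\in U$, let $Y_\alpha$ have identity permutations and all solutions equal to $\alpha$. Put $\Phi(\alpha)=\Phi_d(Y_\alpha)$. Each lookup in $Y_\alpha$ is constant or reads one bit of $\alpha$. The theorem follows with $B=B_d+w_d$. ∎

## Appendix C. Proof of Theorem 4.3

### C.1 Certifying a Sum without Revealing It

Call a graph on $\lambda$ vertices *expanding* if every vertex set $W$ with $|W|\le\lambda/2$ has at least $|W|$ outgoing edges. Bounded-degree expanding graphs exist for every $\lambda$: use the graphs of Section 5.1 for large $\lambda$ and complete graphs otherwise.

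A *flow* for $z\in\mathbb F_2^\lambda$ is an assignment $y$ to the edges with $\sum_{e\ni i}y_e=z_i$ at every vertex $i$. An expanding graph is connected, so a flow exists exactly when $\sum_i z_i=0$.

**Lemma C.1.** On an expanding graph, $q$ adaptive queries to a uniform flow for $z$ can be simulated exactly with at most $q$ fair coins and at most $4q$ queries to $z$.

*Proof.* Given the earlier answers, the flow is uniform on a coset of the cycle space of the unqueried edges. If the next edge lies on a cycle of unqueried edges, its value is a fair coin.

Otherwise, deleting it splits a component of the unqueried graph. Read $z$ on the smaller part. Summing the vertex equations over that part determines the answer.

The vertices read form a union of components of the final unqueried graph, each of size at most $\lambda/2$. By expansion, any union of components with at most $\lambda/2$ vertices has at most $q$ vertices. If $q<\lambda/4$, add the components that were read one at a time. Each addition gives at most $2q<\lambda/2$ vertices, and hence at most $q$. If $q\ge\lambda/4$, the bound $\lambda\le4q$ suffices. ∎

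### C.2 The Constraint System

Since the domain is in $\mathsf{NP/poly}$, there is a polynomial-size system of quadratic equations over $\mathbb F_2$, in $x$ and witness variables, that is solvable exactly when $x\in D_m$. It has one variable and one equation per gate of the verifier, and an equation requiring acceptance.

Replace each $x_i$ by a sum of $k$ new variables, called *shares*. Replace each witness variable by a sum of $km$ shares. After expansion, each equation has the form $z_1+\dots+z_\lambda=0$, where each $z_i$ is a monomial of degree at most two in the shares.

Replace this equation by the flow constraints for $z$ on a bounded-degree expanding graph. Give every occurrence of a share its own copy, and link the share and its copies by a path of equality constraints.

The resulting system has bounded degree. Because $k\le m$, its incidence graph has at most $N=m^{c_1}$ vertices, for an integer $c_1\ge1$ independent of $k$. In every solution, the sums of the input shares form a string in $D_m$.

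Let $V$ be the valid $(k,N)$-instances of this system, padded to length $n=m^{c_0}$. Let $\mathrm{dec}$ sum the input shares of the first solution. Part 1 of the theorem follows from the remark in Section 4.1.

### C.3 Simulation

For each $x\in D_m$, fix a witness. Let $\mu_x$ be the distribution on solutions obtained by choosing uniform shares with the required sums and then independent uniform flows. Let $U$ be the union of the supports of the $\mu_x$.

By Lemma C.1, any $q$ queries to a sample of $\mu_x$ can be simulated exactly with at most $q$ coins and $8q$ queries to shares. Suppose $8q<km$. Then no witness variable has all its shares read. Each new share is therefore a fair coin, unless it is the last share of some $x_i$, in which case one query to $x_i$ determines it. The simulation makes at most $8q/k$ queries to $x$.

Take $s_0,k_0,B$ from Theorem 4.2, with $\delta=1$ and size exponent $cc_0$. For large $m$ we have $k>\max(8s_0,8B,k_0)$.

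Any $s_0$ variables can then be simulated with at most $9s_0$ coins and no query to $x$. Their distribution is the same under every $\mu_x$, and each possible pattern has probability at least $2^{-9s_0}$. Hence $U$ is $(s_0,2^{-9s_0})$-spread, and Theorem 4.2 supplies a random map $\Phi$.

Let $\nu_x$ be the law of $\Phi(\alpha)$, padded with zeros, where $\alpha\sim\mu_x$ is independent of $\Phi$.

If $Q\ge m$, the tree $\mathcal S$ reads all of $x$ and simulates $\mathcal P$ on $\nu_x$ directly. Otherwise, it draws $\mathcal T\sim\mathcal P$ and $\Phi$, conditioned on $\mathcal T\circ\Phi$ having an ordinary tree of depth at most $BQ$ on $U$. It runs that tree on a simulated sample of $\mu_x$. Since $8BQ<km$, this takes at most $8BQ/k\le Q$ queries to $x$.

The conditioning event is independent of $\alpha$ and has probability at least $1-1/m$. Conditioning thus multiplies the probability of each output by at most $(1-1/m)^{-1}\le1+2/m$. This proves (2). ∎

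## Appendix D. Proof of Lemma 5.1

For every $I\subseteq[m]$ with $|I|\le\gamma m$, some $\bar u\in\mathcal C$ vanishes on $I$ and has $\varphi\cdot\bar u=1$. Otherwise $\varphi$ would be the sum of a word of $\mathcal C^\perp$ and a vector supported on $I$, contrary to its choice.

The solutions of (3) form two affine spaces, one with $u'=0$ and one with $u=0$. Taking $I=\emptyset$ shows that both are nonempty. Under the uniform distribution on an affine space, each occurring pattern on $s$ variables has probability at least $2^{-s}$. The equal mixture of the two uniform distributions proves the spread claim.

Now take an ordinary tree of depth $q\le\gamma m/4$. Answer all queries to $u$ and $u'$ with zero. Answer queries to $y$ by the procedure of Lemma C.1, with arbitrary coins, reporting $z_i=\mathbf 1[i=1]$ whenever it asks for $z_i$.

Let $I$ be the set of indices at which $u$, $u'$ or $z$ was read. Then $|I|\le4q\le\gamma m$, so we can choose $\bar u$ as above.

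The vector given by $z_i=\varphi_i\bar u_i+\mathbf 1[i=1]$ has even weight and agrees with every reported value. The answers given for $y$ are therefore a possible outcome of the exact simulation for this $z$. Hence some flow $y$ for $z$ agrees with them.

Both $(\bar u,0,y)$ and $(0,\bar u,y)$ are solutions of (3). They reach the same leaf and require different outputs, so the tree errs on one of them. ∎
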